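# The Minimum Size of Exact Linear Formulations for Optimal Classification Trees with Numerical Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every fixed depth $D$, how large an exact linear programming (LP) formulation for classification trees with threshold splits must be. With $n$ observations and $Q$ distinct values per feature, the junction-tree formulation of Tu and Fan has size $O(Q^D)$. We prove that this exponent is optimal when $n\ge Q^2$. For $Q\le n\le Q^2$, the worst-case minimum size is, up to a factor $Q^{o(1)}$,

$$\min_{1\le h<D}\ \max\Big\{Q^{D-h}(n/Q)^{2^h-1},\ n^{(D-h+2^h-1)/2}\Big\}.$$

For unbinned data, depths two through five therefore require sizes $n$, $n^2$, $n^{5/2}$, and $n^3$. The upper bound is attained by an explicit convex-hull formulation, which a dynamic program solves in time nearly linear in that bound. The lower bound is unconditional. It holds for ordinary misclassification loss and allows the constraints to depend arbitrarily on the feature matrix.

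## 1 Introduction

A classification tree usually splits a numerical feature by comparing it with a threshold. Greedy methods can examine every threshold because they choose one split at a time (Breiman et al., 1984). Joint optimization of the splits is NP-hard (Hyafil and Rivest, 1976), and many exact methods first reduce each feature to a few bins. Finer bins admit better trees but enlarge the model.

Two quantities govern this trade-off: the number $n$ of observations and the number $Q$ of values retained per feature. We ask how small an LP can be, as a function of both, if it must return the optimal training error without branching.

### 1.1 Optimal Classification Trees

Mixed-integer formulations describe routing with variables for individual observations (Bertsimas and Dunn, 2017; Aghaei et al., 2025). They are compact, but their relaxations are not exact. Organ et al. (2023) give an integral formulation at depth two. Tu and Fan (2026) obtain one at every depth by coordinating root-to-leaf configurations on a junction tree. Applied to the threshold predicates of a fixed number of features, their model, JT-LP, has size $O(Q^D)$ regardless of $n$.

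Specialized algorithms use the order of the thresholds. Auer et al. (1995) optimize depth-two trees in $O(n\log n)$ time for fixed numbers of features and classes. Enumerating the upper levels then gives $O(nQ^{D-2}\log n)$ time at depth $D$, the best published bound we know for general $D$ and $Q$. Quant-BnB (Mazumder et al., 2022) and ConTree (Brita et al., 2025) prune intervals of thresholds, with large gains in practice. Kobourov et al. (2023) study how the number of features affects the complexity of finding a smallest error-free tree.

Lower bounds on LP size rest on the factorization method of Yannakakis (1991). Aboulker et al. (2019) and Faenza et al. (2022) show that formulations based on tree decompositions are nearly optimal for certain families of polytopes. These results do not determine the size needed for classification trees.

### 1.2 Discussion

JT-LP allows an arbitrary cost for each combination of thresholds on a path. The costs that arise from $n$ observations are more structured. Moving a threshold slightly reroutes few observations, so neighboring threshold choices lead to nearly identical subtree problems. A smaller formulation should share work among them.

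This sharing has a limit. A deep subtree can classify the rerouted observations in many ways, and thereby detect small movements of its ancestors' thresholds. We show that the balance between the number of ancestors and the number of subtree splits determines the minimum size.

### 1.3 Proposed Approach and Contributions

We prove matching upper and lower bounds for every depth and every polynomial relation between $n$ and $Q$. There are three contributions.

First, we construct a multiscale convex-hull formulation. It extends the signature compression and subtree contraction of Tu and Fan from fixed ancestor decisions to boxes of ancestor thresholds. It also uses two ideas from algorithms for Klee's measure problem: the partition of Overmars and Yap (1991), and simplification of the instance during recursion (Chan, 2013).

Second, we prove that no exact formulation has a smaller exponent. We encode variables as digits of thresholds, following Backurs et al. (2016), Künnemann (2022), and Gorbachev and Künnemann (2023). The new ingredient is a placement of digits on a binary tree that meets the upper bound in every parameter range. A nonnegative-rank bound of the kind developed by Chan et al. (2016) and Lee et al. (2015) completes the argument.

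Third, we obtain an algorithm with the same exponent. It is unconditionally optimal among dynamic programs that consist of a fixed sequence of minima and sums. Any algorithm with a smaller exponent would give a proportional saving for minimum-weight clique.

Section 2 states the main result. Section 3 develops the formulation, Section 4 gives the lower bounds, and Section 5 concludes. The Electronic Companion contains the proofs.

## 2 Exact Formulations

### 2.1 Problem Setup

The feature matrix has rows $z_1,\dots,z_n\in\mathbb R^p$, and each column takes at most $Q$ distinct values. The classes are $0,\dots,K-1$, with $K\ge2$. We treat $D\ge2$, $p$, and $K$ as constants. The notation $\widetilde O$ hides powers of $\log n$.

Positions in a tree are binary strings. The root is $\epsilon$, and the children of $v$ are $v0$ and $v1$. Let $\mathcal B$ be the set of the $2^D-1$ strings of length less than $D$. A split at $v\in\mathcal B$ has a feature $f_v$ and a threshold $\theta_v$. It sends $z$ to $v0$ if $z_{f_v}\le\theta_v$ and to $v1$ otherwise. Each leaf predicts a class, and a branch may end before depth $D$.

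For real prediction costs $c_{ik}$ and split penalties $\lambda_{v,f}$, the objective is

$$J(T)=\sum_{i=1}^n c_{i,T(z_i)}+\sum_{v\text{ a split of }T}\lambda_{v,f_v}.\tag{1}$$

It is linear in the vector $\chi^T$ that lists the indicators of "$T(z_i)=k$" and "$T$ splits on $f$ at $v$." For labels $y\in\{0,1\}^n$, let $J_y(T)$ be the number of misclassified observations.

**Definition 1 (Exact formulation).** An exact formulation for a feature matrix consists of a polyhedron $P$, a point $x^T\in P$ for each tree $T$, and an affine function $\phi_y$ for each $y\in\{0,1\}^n$, such that

$$\phi_y(x^T)=J_y(T)\ \text{ for all }T,\qquad \min_{x\in P}\phi_y(x)=\min_T J_y(T).$$

Its size is the number of inequalities describing $P$. A *convex-hull formulation* is a polyhedron that projects onto $\operatorname{conv}\{\chi^T\}$.

This is the model of Chan et al. (2016). Every convex-hull formulation is exact and solves (1) for all costs. JT-LP with explicit prediction labels is a convex-hull formulation of size $O(Q^D)$.

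**Remark 1 (Optimized coefficients).** Tu and Fan also derive reduced LPs whose coefficients are optimal values of subtree problems. In the extreme case, a single variable remains and its coefficient is the answer. The condition $\phi_y(x^T)=J_y(T)$ makes such subtree optimization count toward the size.

### 2.2 Minimum Size

For a private depth $h\in\{1,\dots,D-1\}$, put

$$a_h=D-h,\qquad m_h=2^h-1.$$

A bottom subtree of depth $h$ has $a_h$ ancestors and at most $m_h$ splits. For $0\le\delta\le1$, define

$$\alpha(D,\delta)=\min_{1\le h<D}\ \max\Big\{a_h+\delta m_h,\ \tfrac{1+\delta}{2}(a_h+m_h)\Big\}.\tag{2}$$

The first entry minus the second equals $(a_h-m_h)(1-\delta)/2$. Hence the first attains the maximum when $m_h\le a_h$, and the second attains it otherwise. We have $\alpha(D,1)=D$, and we set $\alpha(D,\delta)=D$ for $\delta>1$.

**Theorem 1 (Minimum formulation size).** Fix $D\ge2$, $\delta\ge0$, and $p\ge2^D-1$. Consider feature matrices with at most $Q$ values per feature and at most $Q^{1+\delta}$ observations. As $Q\to\infty$, the worst-case size of a smallest exact formulation is

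$$Q^{\alpha(D,\delta)+o(1)}.$$

The same holds for convex-hull formulations. The upper bound holds for every $p$.

Taking $h=1$ shows that $\alpha(D,\delta)<D$ whenever $\delta<1$. Thus JT-LP has the optimal exponent if and only if $\delta\ge1$. Table 1 evaluates the formula.

**Table 1.** Formulation sizes for $Q\le n\le Q^2$, up to subpolynomial factors.

| $D$ | JT-LP | Minimum size | Minimum size for $Q=n$ |
|---|---|---|---|
| 2 | $Q^2$ | $n$ | $n$ |
| 3 | $Q^3$ | $nQ$ | $n^2$ |
| 4 | $Q^4$ | $\min\{nQ^2,\ n^{5/2}\}$ | $n^{5/2}$ |
| 5 | $Q^5$ | $\min\{nQ^3,\ n^3\}$ | $n^3$ |
| 6 | $Q^6$ | $\min\{nQ^4,\ n^3Q\}$ | $n^4$ |
| 9 | $Q^9$ | $\min\{nQ^7,\ n^3Q^4,\ n^{13/2}\}$ | $n^{13/2}$ |
| 10 | $Q^{10}$ | $\min\{nQ^8,\ n^3Q^5,\ n^7\}$ | $n^7$ |

## 3 Multiscale Formulation

We first give a dynamic program and then convert it into an LP. Fix $h$, write $a=a_h$ and $m=m_h$, and assume $Q\le n$.

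### 3.1 Conditional Subtree Problems

Fix a position at depth $a$ and the features used by its ancestors. Also fix the *shape* of its subtree, meaning its topology, features, and leaf labels. The remaining choices are the $a$ ancestor thresholds $t$, called *outer*, and the $m$ subtree thresholds $s$, called *inner*. A shape with fewer than $m$ splits receives dummy thresholds.

Each threshold defines an axis. On axis $j$, sort the observations by the corresponding feature and break ties arbitrarily. This gives distinct ranks $\rho_{ij}\in\{1,\dots,n\}$.

Let $\bar n$ be the least power of four exceeding $n$. We represent thresholds by integers in $\{0,\dots,\bar n-1\}$. At threshold $\tau$, the *bit* of observation $i$ on axis $j$ is $\mathbf 1\{\rho_{ij}>\tau\}$. At most $Q+1$ thresholds on each axis are *admissible*, namely those in $\{0,\dots,n\}$ that separate no tied values.

Observation $i$ has a cost $g_i(t,s)$ that depends only on its $a+m$ bits. This cost is zero if the outer bits route it elsewhere, and is a prediction cost otherwise. We need

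$$V(t)=\min_{s\text{ admissible}}\ \sum_{i=1}^n g_i(t,s)\qquad\text{for all admissible }t.\tag{3}$$

The next two subsections solve (3) for any constants $a,m\ge1$ and any costs determined by the bits. An empty minimum is $+\infty$.

### 3.2 Signature Compression over Cubes

An observation is *undecided* on an interval of an axis if its bit is not constant there. An interval of $b$ thresholds has fewer than $b$ undecided observations.

Let $C$ be a cube of outer thresholds whose sides are dyadic intervals of length $b$. Let $U(C)$ be the set of observations that are undecided on at least one side. Their ranks cut each inner axis into at most $ab$ intervals. We call the products of these intervals the *cells* of $C$. There are $O(b^m)$ cells.

All inner thresholds in a cell treat $U(C)$ identically. The cell therefore serves as a signature, and the remaining choices can be optimized at once. Define

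$$W(C,\sigma)=\min_{s\in\sigma\text{ admissible}}\ \sum_{i\notin U(C)}g_i(C,s),\tag{4}$$

where $g_i(C,s)$ is the common value of $g_i(t,s)$ for $t\in C$.

**Proposition 1 (Exact refinement).** Let $C'\subset C$ be a dyadic cube of side $b/2$. For every cell $\sigma'$ of $C'$,

$$W(C',\sigma')=\min_{\sigma\subseteq\sigma'}\Big\{W(C,\sigma)+\sum_{i\in U(C)\setminus U(C')}g_i(C',\sigma)\Big\},\tag{5}$$

where $\sigma$ ranges over cells of $C$ and each $g_i$ in the sum is constant on $C'\times\sigma$. All entries of $W(C',\cdot)$ can be computed from $W(C,\cdot)$ in $\widetilde O(b^m)$ operations.

When $C=\{t\}$, no observation is undecided, and the single table entry is $V(t)$.

### 3.3 Initial Scale

There are at most $(\bar n/b)^a$ cubes of side $b$. If $m\le a$, coarse scales are inexpensive, and we can start from the whole outer space. If $m>a$, coarse scales are expensive. We then start at side $\sqrt{\bar n}$ and compute the tables directly.

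**Proposition 2 (Direct initialization).** If $m\ge2$ and $C$ has side $\sqrt{\bar n}$, then $W(C,\cdot)$ can be computed in $\widetilde O(n^{m/2})$ operations.

**Algorithm 1 (Multiscale conditional evaluation).**

1. If $m\le a$, start from the cube of side $\bar n$. Every observation is undecided. Set each table entry to $0$ if its cell contains an admissible point, and to $+\infty$ otherwise.
2. If $m>a$, start from all cubes of side $\sqrt{\bar n}$ and apply Proposition 2.
3. Apply (5) recursively to each subcube that contains an admissible point.
4. Return the entries of the cubes of side one.

**Proposition 3 (Cost of evaluation).** Algorithm 1 solves (3) in $\widetilde O(Q^a(n/Q)^m)$ operations if $m\le a$, and in $\widetilde O(n^{(a+m)/2})$ operations if $m>a$.

For example, take $D=5$, $h=2$, and $Q=n$. Each scale has $O((n/b)^3)$ cubes with $O(b^3)$ cells each. Optimal depth-two subtrees for all triples of ancestor thresholds are thus found in $\widetilde O(n^3)$ operations in total.

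### 3.4 Polyhedral Properties

Algorithm 1 applies only minima and sums to the costs, in an order determined by the feature matrix. We call such a computation a *min-sum circuit*. Its inputs are the coefficients of (1) and the constant zero. Each gate returns the minimum or the sum of two earlier values. The following conversion is a form of the construction of Martin et al. (1990).

**Proposition 4 (From circuits to formulations).** If a min-sum circuit with $S$ gates computes $\min_TJ(T)$ for all real costs, then there is a convex-hull formulation with $2S$ variables and $2S$ inequalities.

Combining Algorithm 1 with the usual recursion on the upper $a$ levels gives the upper bound.

**Theorem 2 (Multiscale formulation).** For every $1\le h<D$ and every feature matrix with $Q\le n$, there is a convex-hull formulation of size

$$\widetilde O\Big(Q^{a_h}(n/Q)^{m_h}+n^{(a_h+m_h)/2}\Big).$$

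The formulation can be constructed, and a tree minimizing (1) can be found, within the same bound on the number of operations.

## 4 Lower Bounds

We embed the minimization of a *pairwise function*

$$\Phi(\zeta)=\sum_{1\le i<j\le q}w_{ij}(\zeta_i,\zeta_j),\qquad \zeta\in[N]^q,\quad [N]=\{0,\dots,N-1\},\tag{6}$$

into the tree problem. The aim is to make $q$ as large as the available thresholds and observations permit.

### 4.1 Fixing the Tree Structure

Use one feature for each $v\in\mathcal B$, with values in $\{0,\dots,R\}$, and make any further features constant. For $\theta\in[R]^{\mathcal B}$, let $T_\theta$ be the complete tree that splits feature $v$ at position $v$ with threshold $\theta_v$. Each leaf predicts the last bit of its position.

The points of $\{0,R\}^{\mathcal B}$ are called *anchors*. All trees $T_\theta$ agree on them, and we label each anchor with this common prediction. Two positions are *comparable* if they are equal or one is an ancestor of the other.

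**Proposition 5 (Anchors and boxes).**

(a) A tree of depth at most $D$ that classifies every anchor correctly agrees with some $T_\theta$ on $\{0,\dots,R\}^{\mathcal B}$.

(b) Let $u,v\in\mathcal B$ be comparable, and let $I_u,I_v\subseteq[R]$ be intervals. The function $\theta\mapsto\mathbf 1\{\theta_u\in I_u,\ \theta_v\in I_v\}$ is a signed sum of at most four functions $\theta\mapsto T_\theta(z)$ with $z\in\{0,\dots,R\}^{\mathcal B}$.

### 4.2 Prefix Layouts

Take $R=N^L$ and write each threshold as $L$ digits in base $N$, most significant first. Fixing a prefix of the digits restricts the threshold to an interval. Proposition 5(b) therefore lets the data test two prefixes jointly, provided their positions are comparable. The following definition adapts the prefix covering designs of Gorbachev and Künnemann (2023) to this restriction.

**Definition 2 (Prefix layout).** Assign to each $v\in\mathcal B$ a word $\pi_v$ of length at most $L$ over the symbols $1,\dots,q$. A *window* consists of a prefix of $\pi_u$ and a prefix of $\pi_v$, with $u$ and $v$ comparable. It is *light* if it contains at most $B$ distinct symbols. The words form a *$(q,L,B)$-layout* if both of the following hold.

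- **Coverage.** Every two symbols occur together in a light window.
- **Consistency.** The occurrences of each symbol form a connected graph, where two occurrences are adjacent if they lie in a common light window.

**Proposition 6 (Encoding).** Fix a $(q,L,B)$-layout and integers $N\ge2$ and $\Gamma\ge1$. There is a feature matrix with values in $\{0,\dots,N^L\}$, with $O(\Gamma N^B)$ rows of which $O(N^B)$ are distinct, and there are trees $T^\zeta$ for $\zeta\in[N]^q$, with the following property. For every function (6) with integer terms $|w_{ij}|\le\Gamma$, some labeling $y$ and constant $\kappa$ satisfy

$$J_y(T^\zeta)=\kappa+2\Phi(\zeta)\ \text{ for all }\zeta,\qquad \min_TJ_y(T)=\kappa+2\min_\zeta\Phi(\zeta).\tag{7}$$

The next result is the central step of the lower bound.

**Proposition 7 (Matching layouts).** For all even integers $L\ge2$ and $0\le e\le L$, there is a $(q,L,L+e+1)$-layout with $q\ge L\,\alpha(D,e/L)$.

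The case $D=4$, $e=0$ explains the exponent $5/2$. Take five disjoint blocks $X,X',Y,Y',Z$ of $L/2$ symbols each, and set

$$\pi_\epsilon=XX',\quad \pi_0=YY',\quad \pi_{00}=Z,\quad \pi_{000}=\operatorname{reverse}(X'),\quad \pi_{001}=\operatorname{reverse}(Y').$$

Consider two symbols at places $c\ge d$ in the first three words. If $c\le L/2$, their prefixes have total length at most $L$. Otherwise, the first symbol also occurs at place $L+1-c$ of a reversed word, and $(L+1-c)+d\le L+1$. Backurs et al. (2016) use digit reversal in this way for maximum-weight boxes.

### 4.3 Formulation Size and Running Time

We apply the encoding to one family of pairwise functions. For $\zeta\in[N]^q$ and $Y\subseteq\{1,\dots,q\}\times[N]$, let

$$\Phi_Y(\zeta)=\big(|\{i:(i,\zeta_i)\in Y\}|-1\big)^2 .$$

The next statement is a multipartite version of a bound of Lee et al. (2015, Section 7). We include a short proof by the junta method of Chan et al. (2016) and claim no novelty for it.

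**Proposition 8 (Nonnegative rank).** Fix $q\ge2$. If $\Phi_Y(\zeta)=\sum_{\ell=1}^rA_\ell(\zeta)G_\ell(Y)$ for all $\zeta$ and $Y$, with $A_\ell,G_\ell\ge0$, then $r=\Omega((N/\log N)^q)$.

**Theorem 3 (Lower bound).** Fix $D\ge2$, $p\ge 2^D-1$, $\delta\ge0$, and $\eta>0$. For every sufficiently large $Q$, there is a feature matrix with at most $Q$ values per feature and at most $Q^{1+\delta}$ observations for which every exact formulation has size at least $Q^{\alpha(D,\delta)-\eta}$.

**Corollary 1 (Algorithms).** Let $0\le\delta\le1$ and $\alpha=\alpha(D,\delta)$, and consider the feature matrices of Theorem 1.

(a) The worst-case minimum size of a min-sum circuit computing $\min_TJ(T)$ for all real costs is $Q^{\alpha+o(1)}$.

(b) Suppose some algorithm minimizes weighted misclassification in time $O(Q^{\gamma\alpha})$, where $(1+\delta)/\alpha\le\gamma\le1$. Then, for arbitrarily large $q$, minimum-weight $q$-clique with $N$ vertices per part can be solved in time $O(N^{\gamma q+C})$, where $C$ depends only on $D$.

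## 5 Conclusion

The size of exact LP formulations for threshold trees is governed by the exponent (2). The junction-tree formulation has the optimal exponent when observations are plentiful relative to thresholds, namely when $n\ge Q^2$. With finer bins, sharing work among nearby subtree problems gives a polynomially smaller model, and (2) identifies the best private depth. No other exact formulation improves the exponent.

The results are asymptotic, and we report no experiments. The multiscale construction has a factor $p^{a_h+m_h}$, which exceeds the factor $p^D$ of JT-LP when $h\ge2$. It handles arbitrary additive prediction costs but not minimum leaf support. The exact exponent for fewer than $2^D-1$ features, and for semidefinite formulations, is not determined here.

# Electronic Companion

## EC.1 Proofs for the Multiscale Formulation

### EC.1.1 Refinement and initialization

**Proof of Proposition 1.** Since $U(C')\subseteq U(C)$, every cell of $C'$ is a union of cells of $C$. Fix a cell $\sigma$ of $C$.

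For $i\notin U(C)$, we have $g_i(C',s)=g_i(C,s)$. For $i\in U(C)\setminus U(C')$, the outer bits are constant on $C'$ and the inner bits are constant on $\sigma$. On $\sigma$, the sums in (4) for $C'$ and $C$ therefore differ by the constant displayed in (5). Minimizing within each $\sigma$, and then over $\sigma\subseteq\sigma'$, proves (5).

To compute these constants, fix a pattern $\beta\in\{0,1\}^m$. For $i\in U(C)\setminus U(C')$, the cells on which $i$ has inner bits $\beta$ form an orthant in the grid of cells. The direction of this orthant depends only on $\beta$. Place the corresponding cost at its corner, and take cumulative sums in that direction along each of the $m$ axes. Adding the $2^m$ resulting arrays gives all the constants with $O(b^m)$ additions. The minima in (5) take another $O(b^m)$ operations, and sorting $U(C)$ takes $\widetilde O(b)$. ∎

**Proof of Proposition 3 for $m\le a$.** Correctness follows from Proposition 1. At most $\min\{\bar n/b,\,Q+1\}^a$ cubes of side $b$ contain an admissible point. The work at that scale is

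$$\widetilde O\big(\min\{\bar n/b,\,Q+1\}^a\,b^m\big).\tag{EC.1}$$

The expression in parentheses increases up to $b=\bar n/(Q+1)$ and, because $m\le a$, does not increase afterwards. Its maximum is $O(Q^a(n/Q)^m)$, and there are $O(\log n)$ scales. ∎

**Proof of Proposition 2.** Put $b=\sqrt{\bar n}$, and let $I'$ be the set of observations outside $U(C)$. Their costs depend only on their inner bits.

*Partition.* We partition the inner space into boxes $I_1\times\dots\times I_m$, choosing the sides in order. Given $I_1,\dots,I_{j-1}$, cut axis $j$ immediately before

- each multiple of $b$;
- the rank of each observation in $U(C)$;
- the rank of each observation undecided on one of $I_1,\dots,I_{j-1}$.

Each earlier side has length at most $b$, so there are $O(b)$ cuts. Divide each resulting interval into $O(\log n)$ dyadic intervals. These are the choices for $I_j$.

The partition has $\widetilde O(b^m)$ boxes. Each box lies in one cell of $C$, and each observation is undecided on at most one side of a box. It suffices to minimize the sum in (4) over each box.

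*Separation.* For a dyadic interval $I$ of length at most $b$ on axis $j$, define

$$H_{j,I}(s_{-j})=\min_{s_j\in I\text{ admissible}}\ \sum_{\substack{i\in I'\\ i\text{ undecided on }I}}g_i(C,s),$$

where $s_{-j}$ lists the other inner thresholds. Within a box, the cost of an observation undecided on $I_j$ depends only on $s_j$. The minimum over the box is therefore

$$E+\sum_{j=1}^mH_{j,I_j}(s^0_{-j}).$$

Here $s^0$ is any point of the box, and $E$ is the total cost of the observations in $I'$ that are undecided on no side.

*Computing $E$.* For each pattern $\beta$, the observations whose bits equal $\beta$ throughout the box form an orthogonal range in rank space. A range tree (Bentley, 1980), built in $\widetilde O(n)$ operations, expresses their total cost as a sum of $O(\log^m n)$ stored partial sums.

*Computing $H$.* The function $H_{j,I}$ involves fewer than $|I|$ observations. Rerank these on every axis. Declare a reranked threshold on axis $j$ admissible if it represents an admissible point of $I$, and allow all reranked thresholds on the other axes.

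This is an instance of (3) with $m-1\ge1$ outer axes and one inner axis. The case of Proposition 3 already proved tabulates it in $\widetilde O(|I|^{m-1})$ operations. Entries are located by binary search. Each axis has $\bar n/\ell$ dyadic intervals of length $\ell$, so the total cost is

$$\sum_{\ell=1,2,4,\dots,b}\frac{\bar n}{\ell}\,\widetilde O(\ell^{m-1})=\widetilde O(\bar n\,b^{m-2})=\widetilde O(b^m).$$

Each box now takes polylogarithmic time. Taking the minimum over the boxes of each cell gives $W(C,\cdot)$ in $\widetilde O(n^{m/2})$ operations. ∎

**Proof of Proposition 3 for $m>a$.** There are $\bar n^{a/2}$ initial cubes, so Proposition 2 initializes them in $\widetilde O(n^{(a+m)/2})$ operations. For $b\le\sqrt{\bar n}$, the expression in (EC.1) is at most $\bar n^ab^{m-a}\le\bar n^{(a+m)/2}$. ∎

### EC.1.2 Convex-hull property

**Proof of Proposition 4.** Give every wire $w$ a variable $x_w\ge0$. For a node $g$ of the circuit, let $d_g$ be the sum of the variables on wires leaving $g$, plus one if $g$ is the output. For a gate $g$ with incoming wires $w$ and $w'$, impose

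$$x_w+x_{w'}=d_g\quad\text{at a minimum gate},\qquad x_w=x_{w'}=d_g\quad\text{at a sum gate}.$$

Project onto the values $d_g$ at the cost inputs.

Fix the costs. Let $\operatorname{val}(g)$ be the value at node $g$, and let $\operatorname{val}(w)$ be the value carried by wire $w$. Every feasible point satisfies, at each gate,

$$d_g\operatorname{val}(g)\le x_w\operatorname{val}(w)+x_{w'}\operatorname{val}(w').$$

Sum these inequalities and cancel the terms for wires between gates. This gives

$$\operatorname{val}(\text{output})\le\sum_{g\text{ input}}d_g\operatorname{val}(g).$$

Equality is attained by working backward from the output and, at each minimum gate, assigning all of $d_g$ to a minimizing wire. Thus the projected polyhedron and $\operatorname{conv}\{\chi^T\}$ have the same minimum for every linear objective. Both sets are closed and convex, so they are equal. ∎

**Proof of Theorem 2.** A *state* at a position specifies a feature and an admissible threshold at each strict ancestor. There are $O(Q^j)$ states at depth $j$.

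Apply Algorithm 1 to every position at depth $a$, every choice of ancestor features, and every subtree shape. The number of applications is $O(p^{a+m}K^{m+1})$ for fixed $D$. Add the split penalties of each shape and minimize over shapes. This gives the optimal subtree cost of every state at depth $a$.

At depth $j<a$, the optimal cost of a state is the smaller of its best prediction cost and its best split cost. A split costs its penalty plus the optimal costs of the two child states. The prediction costs of all states at depth $j$ follow from cumulative sums over the threshold grid, with $O(n+Q^j)$ additions. The upper levels therefore take $O(n+Q^a)$ operations, which is within the stated bound.

Every operation on costs is a minimum or a sum. The sequence of operations and the set of infinite entries depend only on the feature matrix. Removing the infinite entries leaves a min-sum circuit that computes $\min_TJ(T)$ for all real costs. Propositions 3 and 4 give the formulation. Backtracking through the minima recovers the shapes and thresholds of an optimal tree. ∎

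## EC.2 Proofs for the Lower Bounds

### EC.2.1 Encoding pairwise functions

**Proof of Proposition 5.** (a) Identify the anchors with Boolean vectors $\xi\in\{0,1\}^{\mathcal B}$. Their label is $F_\epsilon(\xi)$, where $F_v=\xi_v$ for $|v|=D-1$ and

$$F_v=(1-\xi_v)F_{v0}+\xi_vF_{v1}\qquad\text{for }|v|<D-1.$$

Put $d=D-|v|$. The function $F_v$ depends on all $2^d-1$ variables at or below $v$. A tree of depth at most $d$ has at most that many splits. If it computes $F_v$, it must be complete and test each of these variables exactly once, with a threshold separating $0$ from $R$.

Suppose $d\ge2$ and the root of this tree tests $\xi_u$ with $u\ne v$. The functions $F_{v0}$ and $F_{v1}$ use disjoint variables, and one of them does not involve $\xi_u$. They can therefore be made to differ for either value of $\xi_u$. Both branches must then test $\xi_v$, a contradiction.

Hence the root tests $\xi_v$, and its subtrees compute $F_{v0}$ and $F_{v1}$. For $d=1$, the feature and both labels are forced. Induction determines all features and labels. Rounding the thresholds down gives $\theta\in[R]^{\mathcal B}$.

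(b) Choose a root-to-leaf path through $u$ and $v$ whose last step is to the right. Set $z_w=0$ for every $w$ off the path. For every $w\notin\{u,v\}$ on the path, set $z_w=0$ if the path turns left there and $z_w=R$ otherwise.

If $z$ leaves the path, it reaches a leaf labeled $0$. Thus $T_\theta(z)=1$ exactly when $z$ follows the path at $u$ and at $v$. The indicator that it does so at $u$ is $\mathbf 1\{z_u\le\theta_u\}$ or $\mathbf 1\{z_u>\theta_u\}$, according to the direction of the path. In either case, the indicator of an interval is a difference of two such functions with $z_u\in\{0,\dots,R\}$. Multiplying the expressions for $u$ and $v$ gives four terms. If $u=v$, two terms suffice. ∎

**Proof of Proposition 6.** Put $R=N^L$ and $M=q^2\Gamma$. Read digit $c$ of $\theta_v$ as a value for the symbol at place $c$ of $\pi_v$, and ignore digits beyond the end of the word. Let $T^\zeta$ be the tree $T_\theta$ whose digits are given by $\zeta$, with ignored digits zero.

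*Objective on thresholds.* Let $\omega$ be a light window, and let $\xi$ assign values in $[N]$ to its symbols. Let $\mathbf 1_{\omega,\xi}(\theta)$ indicate that both prefixes of $\omega$ carry the values specified by $\xi$. This indicator has the form in Proposition 5(b). For fixed $\omega$ and $\theta$, it equals one for at most one $\xi$.

By coverage, we can assign each pair of symbols to a light window containing it. Define

$$\Psi(\theta)=\sum_{\omega\text{ light}}\ \sum_\xi\Big(-M+\sum_{i<j\text{ assigned to }\omega}w_{ij}(\xi_i,\xi_j)\Big)\mathbf 1_{\omega,\xi}(\theta).$$

Let $\nu$ be the number of light windows, which does not depend on $N$.

Suppose every light window has a nonzero indicator at $\theta$. By consistency, all occurrences of each symbol carry the same digit. These digits define a vector $\zeta$, and $\Psi(\theta)=\Phi(\zeta)-\nu M$. This applies in particular to the thresholds of $T^\zeta$. For every other $\theta$,

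$$\Psi(\theta)\ge-\binom q2\Gamma-(\nu-1)M\ge\binom q2\Gamma-\nu M\ge\max\Phi-\nu M.$$

Hence $\min\Psi=\min\Phi-\nu M$.

*Observations.* Expand each indicator by Proposition 5(b), without merging terms. This gives

$$\Psi(\theta)=\sum_{z\in Z}\psi_z\,T_\theta(z).$$

Here $Z$ is a list of $O(N^B)$ points that does not depend on $\Phi$, and the $\psi_z$ are integers with $|\psi_z|\le2M$.

Include $4M$ copies of each entry of $Z$. Label $2M+\psi_z$ of them $0$ and the others $1$. Under $T_\theta$, they contribute $2M-\psi_z+2\psi_zT_\theta(z)$ errors. Also include $4M|Z|+1$ correctly labeled copies of each anchor.

Every $T_\theta$ makes at most $4M|Z|$ errors, and its error count is a constant plus $2\Psi(\theta)$. A tree that misclassifies an anchor makes more errors than this. By Proposition 5(a), every other tree agrees with some $T_\theta$ on the data. This proves (7). The number of anchors depends only on $D$, so the row counts are as stated. ∎

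### EC.2.2 Construction of the layouts

**Proof of Proposition 7.** Let $h^*$ be the largest $h\ge1$ with $m_h\le a_h$. It exists because $D\ge2$. We choose the private depth according to two cases.

- **Case A:** $2^{h^*}e\ge L$. Let $h$ be the least positive integer with $2^he\ge L$. Then $h\le h^*$ and $2^{h-1}e\le L$.
- **Case B:** $2^{h^*}e<L$. Let $h=h^*$.

Write $a=a_h$ and $m=m_h$. In both cases $m\le a$, so (2) gives

$$aL+me\ge L\,\alpha(D,e/L).\tag{EC.2}$$

*Common construction.* The *spine* consists of the positions $u_i=0^{i-1}$ for $1\le i\le a$. Let $S_0$ and $S_1$ be the positions of $\mathcal B$ in the left and right subtrees of $u_a$. Each set has $m$ elements, all comparable with every spine position.

Each spine word consists of new symbols. Every other word is the concatenation of a *front*, a *mirror*, and a *store*, in that order. A part is empty unless specified, and every front has length at most $e$.

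For $v\in S_0$, the front consists of $e$ new symbols. The store of $v$ lists the fronts of all positions in its right subtree, so its length is at most $(2^{h-1}-1)e$. Mirrors and all other fronts will contain only copies of spine symbols.

We check below that every word has length at most $L$. It follows that a whole word, together with at most $e$ initial places of a word at a comparable position, is a light window. This settles all conditions that involve a symbol introduced at some $v\in S_0$:

- Its front shares a light window with each spine word, and with the front of each position comparable with $v$.
- Suppose $v'\in S_0$ is not comparable with $v$. Their lowest common ancestor lies in $S_0$ and stores one of the two fronts. Its word and the other front form a light window.
- Each stored copy shares a light window with the original occurrence.

It remains to specify the spine words and their copies, and to verify coverage and consistency for spine symbols.

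*Case A.* Give each spine word length $L$, and use no mirrors. The right subtree of $u_i$ contains at least $m$ positions of $\mathcal B$. These subtrees are disjoint from each other and from $S_0$. Since $L-e\le me$, we can distribute the last $L-e$ symbols of $\pi_{u_i}$ among the fronts in this subtree. Words in $S_0$ have length at most $2^{h-1}e\le L$.

Each new front shares a light window with the spine word it copies, which gives consistency. Now take a symbol of $\pi_{u_i}$ and a symbol of $\pi_{u_j}$, with $j\le i$. The first occurs within the first $e$ places of the word at $u_i$ or at a descendant of $u_i$. That prefix and the whole of $\pi_{u_j}$ form a light window.

The number of symbols is $q=aL+me$, and (EC.2) applies.

*Case B.* The maximality of $h^*$ gives $2m+1>a-1$, so $a\le2m+1$. Put $\mu=(L+e)/2$.

For $i\le\min\{a,2m\}$, give $\pi_{u_i}$ length $L$ and choose a distinct position $v_i\in S_0\cup S_1$. The mirror of $v_i$ lists the symbols at places $L,L-1,\dots,\mu+1$ of $\pi_{u_i}$, in that order.

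If $a=2m+1$, the last spine word has no mirror. Give it length $\min\{L,\mu+me\}$, and distribute its symbols beyond place $\mu$ among the $m$ fronts of $S_1$.

Every word in $S_0\cup S_1$ has length at most

$$e+\frac{L-e}{2}+(2^{h-1}-1)e=\frac{L+me}{2}\le L.$$

The whole of $\pi_{u_i}$, together with the front and mirror of $v_i$, contains at most $L+e$ distinct symbols, because the mirror repeats symbols of $\pi_{u_i}$. Each front in $S_1$ shares a light window with $\pi_{u_a}$. This proves consistency.

For coverage, take symbols at place $c$ of $\pi_{u_i}$ and place $d$ of $\pi_{u_j}$, with $c\ge d$.

- If $c\le\mu$, the two spine prefixes have total length at most $2\mu=L+e$.
- If $c>\mu$ and $\pi_{u_i}$ has a mirror, the first symbol occurs in $\pi_{v_i}$ at a place no later than $e+L+1-c$. This prefix and the first $d$ places of $\pi_{u_j}$ have total length at most $L+e+1$.
- If $c>\mu$ and $\pi_{u_i}$ has no mirror, the first symbol lies in a front in $S_1$. That front and the whole of $\pi_{u_j}$ form a light window.

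If $a\le2m$, then $q=aL+me$, and (EC.2) applies. If $a=2m+1$, then

$$q=(a-1)L+\min\{L,\mu+me\}+me=\min\Big\{aL+me,\ \big(a-\tfrac12\big)(L+e)\Big\}.$$

The first entry satisfies (EC.2). For the second, note that $a_{h+1}=a-1\ge1$ and $m_{h+1}=a>a_{h+1}$. The second entry is therefore $L$ times the term of (2) at private depth $h+1$, with $\delta=e/L$. Hence $q\ge L\,\alpha(D,e/L)$. ∎

### EC.2.3 Nonnegative rank and the main theorem

**Proof of Proposition 8.** Let $Y$ be uniformly random. Discard terms with $G_\ell=0$, and rescale so that $\mathbb E\,G_\ell=1$. Since $\Phi_Y\le q^2$, we have $\sum_\ell A_\ell(\zeta)\le q^2$.

For fixed $\zeta$, define $\xi\in\{0,1\}^q$ by $\xi_i=\mathbf 1\{(i,\zeta_i)\in Y\}$. With $\mathbf e_i$ denoting the unit vectors, put

$$\beta_{\ell,\zeta}(\xi)=\mathbb E[G_\ell\mid\xi]\in[0,2^q],\qquad \Lambda_{\ell,\zeta}=\sum_{i=1}^q\beta_{\ell,\zeta}(\mathbf e_i)-\beta_{\ell,\zeta}(0)\ge-2^q.$$

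The value $\Phi_Y(\zeta)$ is zero when $\xi=\mathbf e_i$ and one when $\xi=0$. Hence

$$\sum_\ell A_\ell(\zeta)\,\Lambda_{\ell,\zeta}=-1.\tag{EC.3}$$

If $\max G_\ell>N^q$, then $A_\ell\le q^2N^{-q}$ everywhere. Such a term contributes at least $-2^qq^2N^{-q}$ to (EC.3).

Now suppose $\max G_\ell\le N^q$, and put $\tau=2^{-q-1}q^{-2}$. For $S\subseteq\{1,\dots,q\}\times[N]$, write $\operatorname{par}_S(Y)=(-1)^{|S\cap Y|}$. Start with $X_\ell=\varnothing$. While some $S\not\subseteq X_\ell$ satisfies $|S|\le q$ and $|\mathbb E[G_\ell\operatorname{par}_S]|>\tau$, add the elements of $S$ to $X_\ell$.

Suppose $t$ sets are added. Each contains a new element, so their parities are independent uniform signs. Some signed sum $\Sigma$ of these parities satisfies $\mathbb E[G_\ell\Sigma]\ge\tau t$. Jensen's inequality for the density $G_\ell$ gives

$$\exp(\tau^2t)\le\mathbb E[G_\ell\exp(\tau \Sigma)]\le N^q\exp(\tau^2t/2).$$

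Therefore $|X_\ell|\le qt=O(\log N)$.

Suppose $(i,\zeta_i)\notin X_\ell$ for some $i$. Then each of the $2^{q-1}$ Fourier coefficients of $\beta_{\ell,\zeta}$ that involve coordinate $i$ has absolute value at most $\tau$. Consequently,

$$\Lambda_{\ell,\zeta}\ge\beta_{\ell,\zeta}(\mathbf e_i)-\beta_{\ell,\zeta}(0)\ge-2^q\tau=-\frac1{2q^2}.$$

All such terms together contribute at least $-1/2$ to (EC.3).

For uniformly random $\zeta$, the probability that every $(i,\zeta_i)$ lies in $X_\ell$ is at most $(|X_\ell|/N)^q$. In that event, the term contributes at least $-2^qq^2$. Averaging (EC.3) over $\zeta$ gives

$$\tfrac12\le r\cdot O\big((\log N/N)^q\big),$$

which proves the claim. ∎

**Proof of Theorem 3.** The case $\delta>1$ follows from $\delta=1$, so assume $\delta\le1$. Choose a large even $L$, and let $e$ be the largest even integer not exceeding $\delta L$. The function $\alpha(D,\cdot)$ is Lipschitz, and $|e/L-\delta|\le2/L$. Proposition 7 therefore gives a $(q,L,L+e+1)$-layout with

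$$q\ge L\,\alpha(D,\delta)-C_D,\tag{EC.4}$$

where $C_D$ depends only on $D$.

Put $N=\lfloor Q^{1/(L+2)}\rfloor$ and apply Proposition 6 with $\Gamma=5$. For large $Q$, each feature has at most $N^L+1\le Q$ values. The number of observations is $O(N^{L+e+1})$, which is at most $N^{L+e+2}\le Q^{1+\delta}$.

In the notation of the preceding proof,

$$\Phi_Y=1-\sum_i\xi_i+2\sum_{i<j}\xi_i\xi_j .$$

Absorbing the constant and linear terms into pairs puts this in the form (6) with $|w_{ij}|\le5$. Let $y$ and $\kappa$ be the labeling and constant that (7) provides for $\Phi_Y$.

Consider an exact formulation of size $r$, with slack functions $\operatorname{sl}_1,\dots,\operatorname{sl}_r$. Since $\Phi_Y\ge0$, exactness and (7) give $\phi_y\ge\kappa$ on $P$. By LP duality, there are nonnegative numbers $G_0(Y),\dots,G_r(Y)$ such that

$$\phi_y(x)-\kappa=G_0(Y)+\sum_{\ell=1}^rG_\ell(Y)\operatorname{sl}_\ell(x)\qquad\text{for all }x\in P.$$

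At $x=x^{T^\zeta}$, the left side equals $2\Phi_Y(\zeta)$. This is a nonnegative factorization with $r+1$ terms. Proposition 8 gives

$$r+1=\Omega\big((N/\log N)^q\big)=Q^{q/(L+2)-o(1)}.$$

By (EC.4), $q/(L+2)>\alpha(D,\delta)-\eta$ when $L$ is large enough. ∎

**Proof of Theorem 1.** Theorem 3 gives the lower bound. For $\delta\ge1$, JT-LP gives the upper bound (Tu and Fan, 2026, Theorem 1). For $\delta<1$, apply Theorem 2 with a minimizing $h$ in (2), first replacing $Q$ by $n$ if $n<Q$. Since $n\le Q^{1+\delta}$, the resulting size is $\widetilde O(Q^{\alpha(D,\delta)})$. Both upper bounds are attained by convex-hull formulations. ∎

**Proof of Corollary 1.** (a) The proof of Theorem 2 supplies the circuit. Proposition 4 and Theorem 3 give the lower bound.

(b) Choose $L$, $e$, and $q$ as in the proof of Theorem 3. Minimum-weight $q$-partite clique is the minimization of (6), with missing edges given a large weight. Apply Proposition 6, and represent identical labeled copies by one weighted observation.

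With $Q=N^{L+2}$ and $N$ large, the instance has at most $Q$ values per feature and at most $Q^{1+\delta}$ observations. It is built in $O(Q^{1+\delta})$ operations, and (7) recovers the optimal clique weight. By (EC.4), the total time is

$$O\big(N^{\gamma\alpha(L+2)}\big)=O\big(N^{\gamma q+C_D+2D}\big).$$

Finally, $q\to\infty$ as $L\to\infty$. ∎
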